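# Tight Throughput Guarantees for Scheduling Full-Duplex Integrated Access and Backhaul Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Full-duplex integrated access and backhaul (IAB) networks can be scheduled optimally in polynomial time when the backhaul is a tree and self-interference is uniform within each node. Giving nodes several parents creates cycles, and dynamic programming on the tree no longer applies. In this work, we determine the best guarantees of polynomial-time scheduling for several classes of such networks. We assume Shannon rates, finitely many power levels, arbitrary self-interference between the panels of a node, and no interference between nodes. Suppose that backhauls on cycles have dedicated panels and that the backhaul graph maps homomorphically to a fixed graph $G$. We show that the best guaranteed fraction of the stability region, with polynomial time per slot and polynomial backlog, is exactly the reciprocal $\kappa(G)$ of the fractional cut-covering number of $G$. It equals $1$ for bipartite networks and $2/3$ for three-colorable ones, and its infimum is $1/2$. If those panels may also serve users, the best approximation of the maximum-weight schedule on bipartite networks is exactly $2/3$. On arbitrary graphs, it remains exactly $1/2$ even with point-to-multipoint backhaul. If self-interference depends on the selected beams, it is exactly $\kappa(G)/2$, which half-duplex scheduling already attains. The algorithms are unconditional. The converses assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and, except for the last, the Unique Games Conjecture. They use networks with a growing number of panels per node.

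## I. Introduction

Integrated access and backhaul (IAB) lets millimeter-wave (mmWave) base stations reach the core network over wireless hops [1], [2]. An IAB node carries several antenna panels. Under half-duplex (HD) operation, its active panels either all transmit or all receive. Full-duplex (FD) operation lifts this restriction, but each transmitting panel then causes self-interference (SI) at the receiving ones. The strength of this coupling varies widely with the beams in use [3].

Back-pressure scheduling is throughput-optimal provided that a maximum-weight schedule is found in every slot [4]. An approximate schedule supports the corresponding fraction of the stability region [5]. The throughput that can be guaranteed in practice therefore depends on how well this optimization can be solved.

Exact algorithms are known on trees. Gopalam, Hanly, and Whiting [6] gave a dynamic program for HD IAB. Cho, Joo, and Roberts [1], whose work is our starting point, gave one for multi-panel FD IAB with schedule-dependent rates. They assumed fixed powers and equal SI between all panels of a node. They noted that IAB also permits several parents per node, but scheduled a single spanning tree.

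Work on general topologies has used simpler interference models. Yuan, Lin, Widmer, and Hollick [7] solved FD routing and scheduling in polynomial time without interference. They also proved NP-hardness under pairwise interference and gave approximation algorithms. Gómez-Cuba and Zorzi [8] reduced HD multi-beam scheduling to a maximum-weight directed bipartite subgraph problem, which they solved by integer programming. Weighted sum-rate maximization with general interference is NP-hard [9]. These results do not say how much throughput an efficient scheduler can guarantee when SI and multiple parents are both present.

We answer this question with matching algorithms and converses. Table I lists the best approximation ratios for the maximum-weight schedule. Its terms are defined in Section II, and the converses hold under the assumptions of Theorem 3.

**Table I. Best polynomial-time guarantees**

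| Network class | Bipartite | Type $G$ | All graphs |
|---|---|---|---|
| Dedicated | $1$ | $\kappa(G)$ | $1/2$ |
| Point-to-point | $2/3$ | not determined | $1/2$ |
| Point-to-multipoint | not determined | not determined | $1/2$ |
| Beam-dependent SI | $1/2$ | $\kappa(G)/2$ | $1/4$ |

Our contributions are as follows.

1. We solve joint scheduling and power control exactly, for arbitrary SI matrices, on bipartite networks whose cycles use dedicated panels. These include all trees. On networks of type $G$, the same algorithm guarantees $\kappa(G)$, which is twice the guarantee of HD scheduling.
2. We give rounding algorithms for shared panels. They approach $2/3$ on bipartite point-to-point networks and $1/2$ on all point-to-multipoint networks.
3. We prove that no value in Table I can be improved in polynomial time. Except for the point-to-point value $2/3$, the converses also apply to every policy with polynomial backlog, whether or not it uses back-pressure.

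Several of our tools come from elsewhere. Supermodularity was used for power control games in [10], and reversing one side of a bipartite interaction is a classical device [11]. Our rounding probabilities are those of Trevisan [12] for maximum directed cut, and our analysis of a shared panel resembles online contention resolution [13]. The fractional cut-covering number was studied by Šámal [14] and related to the approximability of cut problems in [15]. The converses start from [16] and [17], and the restriction to polynomial backlog follows [18].

Section II describes the model. Section III develops the exact algorithm, and Section IV treats shared panels. Section V proves that the guarantees are tight, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Structure of the Network

Let $\mathcal B$ be the set of IAB nodes, including the donor, and let $\mathcal P_n$ be the set of panels of IAB $n$. Each user equipment (UE) is attached to one panel. A backhaul joins two panels of different IABs. The backhauls on one panel lead to distinct IABs, but two IABs may be joined by parallel backhauls on different panels. Each backhaul and each UE attachment consists of two directed links.

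A schedule activates a set of links, no two of which share a panel. It assigns each of them a power from $0<\pi_1<\dots<\pi_K=1$. Let $p_k$ be the power sent by panel $k$, with $p_k=0$ if it does not transmit. The SI at panel $k\in\mathcal P_n$ is

$$I_k=\sum_{j\in\mathcal P_n\setminus\{k\}}\mathsf{INR}_{jk}\,p_j ,$$

where the coefficients $\mathsf{INR}_{jk}\ge0$ are arbitrary. A UE experiences no interference. A link $\ell$ sent at power $a$ and received under interference $I$ has rate

$$R_\ell(a,I)=\log_2\Big(1+\frac{\mathsf{SNR}_\ell\,a}{1+I}\Big).$$

An outage corresponds to $\mathsf{SNR}_\ell=0$. Deactivating a link never lowers the rate of another, and we use this fact throughout. Unlike [1], we do not round rates to a table of modulation and coding schemes.

A backhaul is *cyclic* if it lies on a cycle of the backhaul multigraph on $\mathcal B$. Otherwise, it is a *bridge*.

**Definition 1.** A network is

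- *dedicated* if each panel with a cyclic backhaul has no other backhaul and no UE;
- *point-to-point* if no panel has two cyclic backhauls;
- *point-to-multipoint* if each cyclic backhaul has an end whose panel has no other cyclic backhaul.

Each class contains the preceding one, and all three contain every tree. The last contains every multi-parent network in which an IAB faces each parent with a panel that has no other backhaul. The parents' panels may then serve any number of children and UEs.

We also consider networks with *beam-dependent SI*. Here, each active panel selects a beam from a finite list, and $\mathsf{INR}_{jk}$ depends on the beams of $j$ and $k$. Panels may be shared without restriction. Beam dependence is absent unless we mention it.

**Definition 2.** Let $G$ be a graph with at least one edge. A network has *type $G$* if it is given with a map from $\mathcal B$ to $V(G)$ under which the two ends of every backhaul are adjacent. Define

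$$\kappa(G)=\max_{\xi}\ \min_{e\in E(G)}\ \Pr_{S\sim\xi}\{e\text{ has exactly one end in }S\},$$

where $\xi$ ranges over distributions on subsets of $V(G)$.

The number $1/\kappa(G)$ is the fractional cut-covering number. By [14, Cor. 2.2],

$$\kappa(K_{2n})=\kappa(K_{2n-1})=\frac{n}{2n-1},\qquad \kappa(C_{2n+1})=\frac{2n}{2n+1},$$

where $n\ge2$ in the case of $K_{2n-1}$. Bipartite networks have type $K_2$, so $\kappa=1$. An acyclic orientation with at most two parents per IAB gives a greedy three-coloring, so such networks have type $K_3$ and $\kappa=2/3$.

### B. Queueing Model

Each flow $f$ has a destination and a set of links that it may use. Every other node that can reach the destination over those links keeps a queue $q_n^f(t)$. Its exogenous arrivals have mean $\lambda_n^f$ and finite second moment.

Arrivals and channel states are i.i.d. over slots and independent of each other. The channel state takes finitely many values, may be correlated across links, and is observed at the start of the slot.

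The stability region $\Lambda$ consists of the vectors $\boldsymbol\lambda\ge0$ with the following property. Some randomized rule, depending only on the channel state, offers each queue a mean outflow that exceeds its mean offered inflow from other nodes by at least $\lambda_n^f$. No policy is stable outside $\Lambda$ [19].

### C. Scheduling Policy

Given weights $w_\ell\ge0$, the weight $W$ of a schedule is the sum of $w_\ell R_\ell$ over its active links. Let $W^\star$ be the maximum. An algorithm *guarantees* $\alpha$ if its output always satisfies $\mathbb E[W]\ge\alpha W^\star$. The *threshold* of a class of networks is the supremum of the guarantees of randomized polynomial-time algorithms. We count a logarithm as one operation, and Appendix A explains how to work in finite precision.

**Definition 3.** A policy is *$\alpha$-efficient* on a class if it takes polynomial time per slot and has the following property. Whenever $\boldsymbol\lambda+\varepsilon\mathbf 1\in\alpha\Lambda$ and the queues start empty,

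$$\sup_{T\ge1}\ \frac1T\sum_{t<T}\mathbb E\|\boldsymbol Q(t)\|_1$$

is bounded by a polynomial in the input size, $1/\varepsilon$, and the second moments of the arrivals.

**Lemma 1** ([5], [19])**.** *A polynomial-time algorithm that guarantees $\alpha$ yields an $\alpha$-efficient policy.*

*Proof.* Let $w_\ell$ be the positive part of the largest differential backlog among the flows permitted on $\ell$, and offer the link to a maximizing flow. The conditional drift of $\frac12\sum(q_n^f)^2$ is at most

$$C+\sum q_n^f\lambda_n^f-\mathbb E[W\mid\boldsymbol Q],$$

where $C$ is polynomially bounded. The rule that supports $(\boldsymbol\lambda+\varepsilon\mathbf 1)/\alpha$ shows that $\alpha\,\mathbb E[W^\star\mid\boldsymbol Q]\ge\sum q_n^f(\lambda_n^f+\varepsilon)$. The drift is therefore at most $C-\varepsilon\|\boldsymbol Q\|_1$, and summing over slots gives the bound $C/\varepsilon$. ∎

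## III. Maximum Weighted Schedule Across a Cut

### A. Structure of Self-Interference

Fix $S\subseteq\mathcal B$. Order the power levels of each panel increasingly if its IAB lies in $S$, and decreasingly otherwise. The power vectors then form a product of chains. A function on such a product is supermodular if and only if it has increasing differences in every pair of coordinates [20].

**Lemma 2.** *Let $\phi(a,I)$ be nonnegative, convex in $I$, and nonincreasing in $I$. Suppose that $\phi(a',I)-\phi(a,I)$ is nonnegative and nonincreasing in $I$ whenever $a'>a$. If panels $j$ and $k$ belong to opposite sides of $S$, then*

$$\mathbf 1\{p_k=0\}\,\phi(p_j,I_k)$$

*is supermodular. If $\phi$ does not depend on $a$, the conclusion holds for every panel $k$.*

*Proof.* We first use the natural order of the powers. Let $i$ and $i'$ be other panels of the IAB hosting $k$.

The pair $(p_i,p_{i'})$ has increasing differences because $\phi$ is convex in $I$. An increase of $p_k$ changes the function by $0$ or by $-\phi(p_j,I_k)$, and both are nondecreasing in $p_i$. Thus, $(p_k,p_i)$ also has increasing differences. These properties survive reversing all coordinates of that IAB.

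An increase of $p_j$ from $a$ to $a'$ changes the function by $\mathbf 1\{p_k=0\}[\phi(a',I_k)-\phi(a,I_k)]$. This is nonincreasing in both $p_k$ and $p_i$. Exactly one of the two IABs has its order reversed, so these pairs have increasing differences in our order. ∎

The rate $R_\ell$ satisfies the hypotheses. Indeed,

$$R_\ell(a',I)-R_\ell(a,I)=\log_2\frac{1+I+\mathsf{SNR}_\ell a'}{1+I+\mathsf{SNR}_\ell a}$$

is nonnegative and nonincreasing in $I$, and the second derivative of $R_\ell$ in $I$ is proportional to $(1+I)^{-2}-(1+I+\mathsf{SNR}_\ell a)^{-2}\ge0$.

### B. Finding the Maximum Weighted Schedule

We run a dynamic program over the bridges, with each state recording the direction and power of one bridge, in the manner of [1]. Lemma 2 allows every part of the network between bridges to be optimized at once.

**Theorem 1.** *Let $S\subseteq\mathcal B$, and consider the schedules that use only those cyclic backhauls that cross $S$. One of maximum weight can be found in polynomial time in each of the following cases.*

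1. *The network is dedicated.*
2. *The network is point-to-point, $K=1$, and the weight is zero on every access uplink and every bridge link directed toward the donor.*

*Proof.* See Appendix A. ∎

Case 2 covers fixed-power downlink traffic that follows simple paths from one donor.

**Corollary 1.** *In either case, a polynomial-time algorithm guarantees $\kappa(G)$ on networks of a fixed type $G$, and $1/2$ on arbitrary graphs. On bipartite networks, back-pressure can be implemented exactly and is throughput-optimal.*

*Proof.* Draw a cut of $G$ from an optimal distribution $\xi$, and let $S$ be its preimage. Each link of an optimal schedule remains allowed with probability at least $\kappa(G)$. The surviving links lose no rate when the others are deleted, so Theorem 1 returns expected weight at least $\kappa(G)W^\star$. On an arbitrary graph, use a uniformly random $S$. ∎

## IV. Scheduling with Shared Panels

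When a panel chooses between a cyclic backhaul and another link, the objective need not be supermodular. We instead let parts of the network propose schedules and then reconcile them.

### A. Consistent Proposals

A *cell* is a connected component of the backhaul graph after the cyclic backhauls are removed. Each cell is a tree of bridges, and each cyclic backhaul joins two different cells.

A *proposal* $\sigma$ of cell $D$ is a set of links with an end in $D$, together with their powers, such that no two use the same panel of $D$. Its value $W_D(\sigma)$ is the weight of its links, excluding the cyclic links that leave $D$. The proposal determines this value because SI arises within an IAB.

Distributions $\mu_D$ on proposals are *consistent* if, for every cyclic link and power, the two end cells propose that pair with equal probability.

**Lemma 3.** *In time polynomial in the input size and $1/\varepsilon$, one can construct consistent, efficiently samplable distributions with*

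$$\sum_D\mathbb E_{\mu_D}[W_D]\ge(1-\varepsilon)W^\star .$$

*Proof.* See Appendix B. ∎

### B. Rounding

For a point-to-point network of type $G$, put $\alpha=2\kappa(G)/(2\kappa(G)+1)$ and use the following rule.

**Rule A.** With probability $\alpha$, the cells draw independent proposals. Activate their noncyclic links, and activate each cyclic link proposed by both ends at the power proposed by its sender.

With probability $1-\alpha$, draw a cut from $\xi$ and choose one of its sides at random. Activate, at full power, exactly the cyclic links that leave that side.

In a point-to-multipoint network, the cyclic backhauls form disjoint stars on the panels. We give each panel a *send level* and a *receive level*, both zero unless stated otherwise.

**Rule B.** Each cell independently does one of the following.

- With probability $1/4$, it sets all its send levels to $1$.
- With probability $1/4$, it sets all its receive levels to $1$.
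- With probability $1/2$, it draws a proposal and activates its noncyclic links. A panel that proposes an outgoing cyclic link takes the proposed power as its send level. A panel that proposes an incoming cyclic link takes receive level $1/(1+I)$, where $I$ is its SI under the proposal.

For a link whose sender has send level $a$ and whose receiver has receive level $b$, define

$$r_\ell(a,b)=w_\ell\log_2(1+\mathsf{SNR}_\ell\,ab).$$

In each star, activate a link with the largest $r_\ell(a,b)$, at power $a$, if this value is positive.

**Theorem 2.** *With the distributions of Lemma 3, Rule A guarantees*

$$(1-\varepsilon)\,\frac{2\kappa(G)}{2\kappa(G)+1}$$

*on point-to-point networks of type $G$. Rule B guarantees $(1-\varepsilon)/2$ on all point-to-multipoint networks.*

*Proof.* See Appendix B. ∎

## V. Tightness of the Guarantees

### A. Half-Duplex Baseline

The following standard argument gives the last row of Table I.

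**Proposition 1.** *Even with beam-dependent SI, a polynomial-time HD scheduler guarantees $\kappa(G)/2$ on networks of type $G$, and $1/4$ on arbitrary graphs.*

*Proof.* Draw a cut from $\xi$, or uniformly in the case of an arbitrary graph. Let a random side transmit and the other side receive. No SI occurs, so the best such schedule is a maximum-weight bipartite matching at full power. Each backhaul link of an optimal schedule is allowed with probability at least $\kappa(G)/2$, or $1/4$ for a uniform cut. Each access link is allowed with probability $1/2$. ∎

### B. Exact Thresholds

**Theorem 3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and, for parts 1–3, the Unique Games Conjecture. Let $G$ be any fixed graph with at least one edge.*

1. *The threshold of dedicated networks of type $G$ is $\kappa(G)$. This remains true if parallel backhauls are forbidden.*
2. *The threshold of bipartite point-to-point networks is $2/3$.*
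3. *On arbitrary graphs, the dedicated, point-to-point, and point-to-multipoint classes all have threshold $1/2$.*
4. *With beam-dependent SI, the threshold is $\kappa(G)/2$ for type $G$ and $1/4$ for arbitrary graphs.*

*Proof.* Corollary 1, Theorem 2, and Proposition 1 give the lower bounds. Appendix C proves the upper bounds in part 1, in part 2, and for type $G$ in part 4. The remaining upper bounds follow from $\kappa(K_{2n})\to1/2$. ∎

A proof of the Unique Games Conjecture was announced in 2026 [21]. We keep the conjecture as an explicit hypothesis.

The networks used for part 2 have $K=1$, and they fall outside case 2 of Theorem 1 only because of their access uplinks. Thus, admitting uplink users on backhaul panels lowers the bipartite threshold from $1$ to $2/3$. Part 4 says that beam-dependent SI removes the entire worst-case advantage of efficient FD scheduling over HD scheduling.

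### C. Limits on Arbitrary Policies

A policy need not find good schedules in every slot, so Theorem 3 does not by itself limit throughput. The next result does.

**Theorem 4.** *Under the same assumptions, consider any class in parts 1, 3, or 4 of Theorem 3, with parallel backhauls allowed. The supremum of the values $\alpha$ for which an $\alpha$-efficient policy exists equals the threshold of the class. The converse already holds for constant channels, deterministic arrivals, and one-hop flows that may use parallel backhauls.*

*Proof.* Lemma 1 gives achievability. See Appendix C for the converse. ∎

## VI. Conclusion

This paper determined the best polynomial-time guarantees for several classes of FD IAB networks with cycles. When cyclic backhauls have dedicated panels, a single graph parameter gives the answer for every type, and bipartite networks can be scheduled optimally under arbitrary SI matrices. We also found the exact loss from serving users on those panels in bipartite networks, and from beam-dependent SI for every type.

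Some cases remain open. Under the assumptions of Theorem 3, the threshold lies

- between $2\kappa/(2\kappa+1)$ and $\min\{\kappa,2/3\}$ for point-to-point networks of a nonbipartite type;
- between $1/2$ and $2/3$ for bipartite point-to-multipoint networks;
- between $1/4$ and $1/2$ for unrestricted panel sharing.

The converses do not rule out better guarantees for a fixed small number of panels or for uniform SI. Our FD algorithms rely on the Shannon rate formula, and we have not accounted for their control overhead.

## Appendix A: Proof of Theorem 1

We may assume that the backhaul graph is connected. Call the connected components formed by the cyclic backhauls *clusters*, counting an IAB with no cyclic backhaul as a cluster. The bridges join the clusters into a tree, which we root at the donor's cluster. Delete the cyclic backhauls that do not cross $S$, but keep the clusters unchanged.

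Credit the weight of each link to the cluster of its receiving IAB, or of its sending IAB for an access downlink. The *mode* of a bridge is either idle, written $\mathrm{ID}$, or a directed link and a power. There are $2K+1$ modes. Once its mode is fixed, the two sides of a bridge can be optimized separately. Let $\nu_C(\theta)$ be the largest weight credited to cluster $C$ and its descendants when its parent bridge has mode $\theta$.

### A. Dedicated Networks

Suppose that the values of all child clusters are known, and first take $\theta=\mathrm{ID}$. The *side links* of a panel are its access links and the links of its child bridges. For a side link $\ell$ at power $a$, define

$$c_{\ell,a}=\begin{cases}\nu_{C'}(\ell,a)-\nu_{C'}(\mathrm{ID}),&\ell\text{ is on the bridge to child }C',\\ w_\ell R_\ell(a,0),&\ell\text{ is an access downlink},\\ 0,&\ell\text{ is an access uplink}.\end{cases}$$

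Set $\psi_k^T(0)=0$. With maxima taken over the side links of panel $k$, let

$$\psi_k^T(a)=\Big[\max_{\ell\text{ leaving }k}c_{\ell,a}\Big]^+,\qquad \psi_k^R(I)=\Big[\max_{\ell\text{ entering }k,\ a>0}\{w_\ell R_\ell(a,I)+c_{\ell,a}\}\Big]^+ .$$

An empty maximum contributes zero. Put $\phi_\ell=w_\ell R_\ell$ for each remaining cyclic link of $C$, and define

$$F(\mathbf p)=\sum_k\Big[\psi_k^T(p_k)+\mathbf 1\{p_k=0\}\psi_k^R(I_k)\Big]+\sum_{\ell:\,j\to k\text{ cyclic}}\mathbf 1\{p_k=0\}\,\phi_\ell(p_j,I_k).\tag{1}$$

We claim that

$$\nu_C(\mathrm{ID})=\sum_{C'}\nu_{C'}(\mathrm{ID})+\max_{\mathbf p}F(\mathbf p).$$

For any schedule, the gain over the sum of the idle values is at most $F$ at its power vector. Conversely, given $\mathbf p$, activate the links that realize the positive terms of (1). They share no panel, because a panel with a cyclic backhaul has no side links and the two directions of a backhaul cannot both contribute. Switch off any panel that has positive power but no active link. This only reduces SI, which proves the claim.

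If the parent bridge is active at panel $k$, remove the other links of $k$. If $k$ sends, fix $p_k$ at the prescribed power. If $k$ receives link $\ell$ at power $a$, fix $p_k=0$ and set $\psi_k^R(I)=w_\ell R_\ell(a,I)$. The same formula then gives $\nu_C(\theta)$.

Each $\psi_k^R$ is nonnegative, convex, and nonincreasing. Each $\psi_k^T$ depends on one coordinate. By Lemma 2, $F$ is supermodular, and it remains so when a coordinate is fixed.

Encode each chain by $K$ nested binary variables. The feasible encodings form a family of sets closed under union and intersection and described by explicit implications. A submodular function on such a family can be minimized with polynomially many evaluations and arithmetic operations [22]. Applying this to $-F$, at most $2K+1$ times per cluster, computes all values from the leaves upward. A downward pass recovers the schedule.

### B. Point-to-Point Networks with Downlink Traffic

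Remove the links of zero weight. No side link now enters a panel, so $\psi_k^R=0$ unless $k$ receives the parent bridge. For a cyclic link $\ell$ leaving panel $j$, use

$$\phi_\ell(p_j,I)=p_j\big[w_\ell R_\ell(1,I)-\psi_j^T(1)\big]^+$$

in (1). When this term is positive, panel $j$ uses $\ell$ in place of its best side link. The receiving panel has no competing use, so the same claim holds. This $\phi_\ell$ satisfies Lemma 2, and the rest of the proof is unchanged. ∎

### C. Finite Precision

Evaluate $F$ deterministically to within $\delta/2$. Then add $\delta(\sum_k i_k)^2$, where $i_k\in\{0,\dots,K\}$ is the position of $p_k$ in its chain. Rounding changes each mixed second difference by at most $2\delta$, and the added term raises it by $2\delta$. The result is therefore supermodular. The total error over all clusters is $\delta$ times a polynomial, and the running time is polynomial in $\log(1/\delta)$.

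## Appendix B: Proofs of Lemma 3 and Theorem 2

### A. Proof of Lemma 3

Let $m$ be the number of pairs $(\ell,a)$ consisting of a cyclic link and a power. Put $M=\max_\ell w_\ell R_\ell(1,0)$, so that $M\le W^\star$. For a collection $\sigma$ of one proposal per cell, let $d_{\ell,a}(\sigma)$ be the indicator that the sending cell proposes $(\ell,a)$ minus the indicator that the receiving cell does.

For any prices $c\in\mathbb R^m$, we can maximize

$$\sum_DW_D(\sigma_D)-c\cdot d(\sigma)\tag{2}$$

in polynomial time. The objective separates over cells. In each cell, apply the recursion of Appendix A with every IAB as its own cluster. Treat cyclic links as side links whose constants $c_{\ell,a}$ are their signed prices. The maximum is at least $W^\star$, since an optimal schedule gives proposals with $d=0$.

Start from $c^1=0$. For $t=1,\dots,T$, let $\sigma^t$ maximize (2) at $c^t$, and let $c^{t+1}$ be the projection of $c^t+Md(\sigma^t)/\sqrt T$ onto $[-M,M]^m$. The online gradient bound [23], applied to each coordinate, gives

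$$\sum_t(c-c^t)\cdot d(\sigma^t)\le mM\sqrt T\qquad\text{for all }c\in[-M,M]^m .$$

Let $\bar W$ and $\bar d$ be the averages of $\sum_DW_D(\sigma_D^t)$ and $d(\sigma^t)$. Choosing $c=M\operatorname{sign}(\bar d)$ yields

$$\bar W-M\|\bar d\|_1\ge W^\star-mM/\sqrt T .$$

Give each cell its empirical distribution of proposals. For each $(\ell,a)$, the cell that proposes it more often deletes it at random, with the probability that equalizes the two frequencies. The expected number of deletions is $\|\bar d\|_1$, and each costs at most $M$. Taking $T\ge(m/\varepsilon)^2$ proves the lemma. ∎

### B. Reduction to Thresholds

Define the level of a panel in a proposal as in Rule B. Fix a cyclic link $\ell$. Under the receiving cell's distribution, let $(a,b)$ be the proposed power and receive level when $\ell$ is proposed, and $(0,0)$ otherwise. The contribution of $\ell$ to the total value in Lemma 3 is $V_\ell=\mathbb E[r_\ell(a,b)]$. By consistency, $a$ also has the law of the power proposed for $\ell$ by the sending cell.

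The function $r_\ell$ is nondecreasing and has a nonnegative mixed derivative. Among all couplings of two given laws, the comonotone coupling maximizes the expectation of such a function [24]. Let $(a^*,b^*)$ be the comonotone coupling of $a$ and $b$, and put

$$x_\ell(z)=\Pr\{r_\ell(a^*,b^*)>z\}.$$

Then

$$\int_0^\infty x_\ell(z)\,dz\ge V_\ell .\tag{3}$$

The support of $(a^*,b^*)$ is a finite chain. If $z>0$ and $x_\ell(z)>0$, it has a least point at which $r_\ell>z$. The two coordinates of this point are positive, and we use them as *required levels* at the two panels of $\ell$. They have the following properties.

- **(P1)** If both panels reach their required levels, then $r_\ell>z$.
- **(P2)** At each end, a proposal contains $\ell$ and reaches the required level with probability at least $x_\ell(z)$.

Both rules produce valid schedules. In a cell that draws a proposal, no panel exceeds its proposed power. Hence, its noncyclic links earn at least their proposed weight, and an activated cyclic link earns at least $r_\ell$ at the two levels.

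### C. Rule A

Noncyclic links retain at least a fraction $\alpha$ of their value. Fix a cyclic link and $z>0$ with $x=x_\ell(z)>0$.

The second branch activates the link at full power, without SI, with probability at least $(1-\alpha)\kappa(G)/2=\alpha/4$. In the first branch, its two end cells are independent. By (P1) and (P2), its weight exceeds $z$ with probability at least

$$\alpha/4+\alpha x^2\ge\alpha x .$$

Integrating over $z$ and using (3) shows that it earns at least $\alpha V_\ell$.

### D. Rule B

Noncyclic links retain at least half of their value. Consider one star.

Its center and leaves belong to distinct cells. Indeed, they lie on distinct IABs, and any two of these are joined by a path of cyclic backhauls. A path of bridges between the same two IABs would put a bridge on a cycle. The levels of the center and the leaves are therefore mutually independent.

The center cannot have both a positive send level and a positive receive level. The weight earned by the star is thus at least the sum, over its two directions, of the largest $r_\ell$ in that direction. We treat one direction.

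Fix $z>0$. Number the links with $x_i=x_i(z)>0$ so that their required levels at the center are nonincreasing, and put $s_i=x_1+\dots+x_i$. Let $C_i$ and $L_i$ be the events that the center and leaf $i$, respectively, reach the levels required for link $i$. Then $C_1\subseteq C_2\subseteq\cdots$.

Each panel has level $1$ in the relevant direction with probability at least $1/4$, through the option that draws no proposal. A proposal uses the center for at most one link. Therefore, (P2) gives

$$\Pr(C_i)\ge\tfrac14+\tfrac12s_i,\qquad \beta_i:=\Pr(L_i)\ge\tfrac14+\tfrac12x_i .$$

Let $U_i=\bigcup_{j\le i}(C_j\cap L_j)$. We show by induction that $\Pr(U_i)\ge s_i/2$, which is trivial for $i=0$. We have $U_{i-1}\subseteq C_i$, and $L_i$ is independent of the pair $(U_{i-1},C_i)$. Hence,

$$\begin{aligned}\Pr(U_i)&=(1-\beta_i)\Pr(U_{i-1})+\beta_i\Pr(C_i)\\&\ge\tfrac12s_{i-1}+\beta_i\big(\tfrac14+\tfrac12x_i\big)\\&\ge\tfrac12s_{i-1}+\big(\tfrac14+\tfrac12x_i\big)^2\ \ge\ \tfrac12s_i .\end{aligned}$$

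By (P1), the largest $r_\ell$ in this direction exceeds $z$ with probability at least $\frac12\sum_\ell x_\ell(z)$. Integrating and using (3) gives expected weight at least $\frac12\sum_\ell V_\ell$. Summing over directions and stars, and applying Lemma 3, completes the proof. ∎

## Appendix C: Proofs of the Converses

We use two known results, each valid for every fixed $\eta>0$.

- **Independent set** [16]. Under the Unique Games Conjecture, it is NP-hard to distinguish $N$-vertex graphs with an independent set of size at least $(1/2-\eta)N$ from those with none larger than $\eta N$. The unweighted form follows by duplicating vertices.
- **Label cover** [17]. For some fixed alphabet, it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which every assignment satisfies at most an $\eta$ fraction of the constraints.

We call the first alternative in each problem the YES case and the second the NO case.

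Write $\kappa=\kappa(G)$. By linear programming duality, there are rational edge weights $y_e\ge0$ with sum $1$ such that every cut of $G$ has weight at most $\kappa$. An *arc* is an ordered pair $(u,v)$ of adjacent vertices, and it has weight $y_{uv}$. The arcs have total weight $2$.

All networks below have $K=1$. Each backhaul has a designated sending panel and receiving panel. Links not mentioned have zero SNR and may be taken to be inactive. Each SI coefficient is either $0$ or $\Gamma=2/\eta$, and it is $0$ unless stated otherwise.

A receiving panel, or a link into it, is *jammed* if its SI is nonzero. A link with $\mathsf{SNR}=1$ has rate $1$ if it is not jammed and rate at most $\eta$ if it is.

Each construction separates the YES and NO values of $W^\star$, both of which are bounded by a constant. An algorithm whose guarantee exceeds the ratio of the two values beats the NO value with probability bounded away from zero in the YES case, and never in the NO case. It would therefore place $\mathsf{NP}$ in $\mathsf{BPP}$.

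### A. Dedicated Networks

Let $H$ be an independent set instance, and take $V(G)$ as the set of IABs. For each arc $(u,v)$ and each $g\in V(H)$, create a dedicated backhaul from $u$ to $v$. Its link has $\mathsf{SNR}=1$ and weight $y_{uv}/N$, and both of its panels have *label* $g$. Within an IAB, the coefficient from a sending panel to a receiving panel is $\Gamma$ exactly when their labels are adjacent in $H$.

In the YES case, activate all links whose labels lie in a large independent set $Z$. None is jammed. Each arc receives rate at least $(1/2-\eta)N$, and $W^\star\ge1-2\eta$.

In the NO case, take any schedule. Let $A_u$ be the set of labels of the transmitting panels of $u$. Let $B_u$ be the set of vertices of $H$ with no neighbor in $A_u$. A receiving panel of $u$ is unjammed exactly when its label lies in $B_u$. The active unjammed links therefore have total weight at most

$$\Phi(A)=\frac1N\sum_{(u,v)}y_{uv}\,|A_u\cap B_v| .$$

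Each $A_u\cap B_u$ is independent in $H$. Hence, $X=\bigcup_u(A_u\cap B_u)$ has at most $|V(G)|\eta N$ elements.

If $g\notin X$, then $g\in B_v$ implies $g\notin A_v$. Every arc counted for $g$ thus leaves the set $\{u:g\in A_u\}$, and these arcs have total weight at most $\kappa$. Each $g\in X$ contributes at most $2/N$. It follows that

$$\Phi(A)\le\kappa+2|V(G)|\eta .\tag{4}$$

Jammed links add at most $2\eta$. The ratio of the NO and YES values tends to $\kappa$ as $\eta\to0$.

**Removing parallel backhauls.** Replace every IAB by $L$ copies. For each edge $uv$ and each pair of copies of $u$ and $v$, create one dedicated backhaul with weight $2y_{uv}/L^2$. Choose its direction and label uniformly and independently, and define SI as before. This network has type $G$ and no parallel backhauls.

Assign a set $A$, and hence a set $B$, to every copy. Let $Y$ be the total weight of the links whose labels lie in $A$ at the sender and in $B$ at the receiver. The mean of $Y$ is the average of $\Phi$ over all choices of one copy per vertex of $G$. By Hoeffding's inequality,

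$$\Pr\{|Y-\mathbb EY|>\eta\}\le2e^{-\eta^2L^2/2}.$$

There are $2^{NL|V(G)|}$ assignments. For $L=\lceil4N|V(G)|/\eta^2\rceil$, with high probability all deviations are at most $\eta$.

In the NO case, (4) then gives $W^\star\le\kappa+O(\eta)$. In the YES case, assign $Z$ to every copy. The links counted by $Y$ can all be active without jamming, so $W^\star\ge1-3\eta$. This proves the converse in part 1 of Theorem 3.

### B. Bipartite Point-to-Point Networks

We may assume that $H$ has a perfect matching. To see this, compute a maximal matching. The unmatched vertices are independent, so more than $\eta N$ of them certify the YES case. Otherwise, deleting them changes $\eta$ by at most a factor of two. Write $\bar g$ for the partner of $g$.

Take two IABs. For each of the two directions and each $g\in V(H)$, create the following.

- A *plain* backhaul with $\mathsf{SNR}=1$ and weight $1/N$, whose panels both have label $g$.
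- A *strong* backhaul with sending label $g$ and receiving label $\bar g$. It has $\mathsf{SNR}=2^h-1$ and weight $1/(hN)$, where $h=\lceil\eta^{-1}\log_2(1+2N\Gamma)\rceil$.
- A UE on the receiving panel of that strong backhaul, whose uplink has $\mathsf{SNR}=1$ and weight $1/N$.

Define SI from the labels as before. It never exceeds $2N\Gamma$, so an active strong link has rate between $(1-\eta)h$ and $h$. Every link contributes at most $1/N$.

In the YES case, activate the backhauls whose sending label is in $Z$ and the uplinks whose receiving label is in $Z$. No panel is used twice, since $g$ and $\bar g$ cannot both lie in $Z$. The active plain links and uplinks are unjammed. Hence,

$$W^\star\ge2|Z|(3-\eta)/N\ge3-7\eta .$$

In the NO case, define $A_u$, $B_u$, and $X$ as above, so that $|X|\le2\eta N$. Call an active link *useful* if it is strong or unjammed. The other links contribute at most $4\eta$ in total. Assign each useful link to the pair $\{g,\bar g\}$ that contains its receiving label. Each IAB has four receiving panels for each pair.

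Suppose that a pair is disjoint from $X$. If $A_u$ contains $g$, then $\bar g\notin B_u$ by adjacency, and $g\notin B_u$ because $g\notin X$. Thus, whenever $A_u$ meets the pair, all four corresponding receiving panels of $u$ are jammed. There are three cases.

- If both sets $A_u$ and $A_v$ meet the pair, only its four strong links can be useful.
- If neither meets it, only its four uplinks can be useful.
- If only $A_u$ meets it, then $u$ receives no useful link, so only the four panels of $v$ can contribute.

Each such pair therefore has at most four useful links. At most $2\eta N$ pairs meet $X$, and each has at most eight. Consequently,

$$W^\star\le\frac N2\cdot\frac4N+16\eta+4\eta=2+20\eta .$$

The ratio tends to $2/3$, which proves the converse in part 2.

### C. Beam-Dependent Self-Interference

Let $\mathcal E$ be the constraint set of a label cover instance. We may assume that each constraint is individually satisfiable. Choose a constant $\tau$ with $(1-\eta)^\tau\le\eta$, and put $N=|\mathcal E|^\tau$.

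For each arc $(u,v)$ and each tuple $(e_1,\dots,e_\tau)\in\mathcal E^\tau$, create a dedicated backhaul with $\mathsf{SNR}=1$ and weight $y_{uv}/N$. The beams of its sending panel are the satisfying assignments of $e_1$. The beams of its receiving panel are all assignments to the variables of $e_1,\dots,e_\tau$. Within an IAB, the coefficient from a sending beam to a receiving beam is $\Gamma$ exactly when they disagree on a variable.

In the YES case, select all beams from one satisfying assignment. Every link can be active without jamming. Each arc receives rate $N$, and $W^\star=2$.

In the NO case, let $\mathcal E_u$ be the set of first constraints of the transmitting panels of $u$. Call $u$ a *sender* if $|\mathcal E_u|>2\eta|\mathcal E|$. On an arc leaving a nonsender, at most a $2\eta$ fraction of the links are active.

Now let $u$ be a sender. Call a variable *contested* if two transmitting beams at $u$ give it different values. The constraints of $\mathcal E_u$ with no contested variable are simultaneously satisfiable, so there are at most $\eta|\mathcal E|$ of them. More than $\eta|\mathcal E|$ constraints therefore contain a contested variable. A receiving panel whose tuple includes one of these is jammed under every beam. Thus, on each arc entering $u$, at most a fraction $(1-\eta)^\tau\le\eta$ of the links are unjammed.

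The arcs from senders to nonsenders have weight at most $\kappa$. Unjammed links on the other arcs contribute at most $4\eta$, and jammed links contribute at most $2\eta$. Hence, $W^\star\le\kappa+6\eta$. The ratio tends to $\kappa/2$, which proves the converse in part 4. ∎

### D. Proof of Theorem 4

Use the first network of Appendix C-A with $\rho=1/2-\eta$, or the network of Appendix C-C with $\rho=1$. In the YES case, one schedule gives every arc rate at least $\rho N$. In the NO case, every schedule has weight at most $\kappa+O(\eta)$.

Suppose that an $\alpha$-efficient policy exists, with $\alpha>\kappa$ in the first construction or $\alpha>\kappa/2$ in the second. Create one flow for each arc, permitted to use that arc's $N$ links. Give it deterministic arrivals of $(\alpha\rho-\eta)N$ per slot.

In the YES case, $\boldsymbol\lambda+\eta N\mathbf 1\in\alpha\Lambda$. The expected time-average backlog is therefore at most a known polynomial $P$, for every horizon.

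In the NO case, the weighted backlog $\sum_{(u,v)}y_{uv}q_{uv}/N$ increases in every slot by at least

$$2(\alpha\rho-\eta)-\kappa-O(\eta).$$

This is a positive constant for sufficiently small $\eta$. After polynomially many slots, the time-average backlog exceeds $3P$ with certainty. In the YES case, Markov's inequality bounds the probability of that event by $1/3$.

Simulating the policy would thus place $\mathsf{NP}$ in $\mathsf{BPP}$. The statements for arbitrary graphs follow by taking $G=K_{2n}$ with $n$ large. ∎
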